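# How Rare Can Bad Runs Be Made? Beyond Worst-Case Mean-Payoff Synthesis with Tail Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beyond worst-case synthesis, introduced by Bruyère, Filiot, Randour and Raskin, asks for a finite-memory strategy whose mean-payoff exceeds $\mu$ against every adversary and exceeds $\nu$ in expectation against a stochastic model. It does not control how likely a long mediocre run is. We add a third requirement: the probability that the average of the first $n$ weights is at most $x$ must decay exponentially in $n$, with exponent greater than $\rho$. We prove that deciding whether a finite-memory strategy meets all three requirements is PSPACE-complete. The upper bound holds for all games, with numbers in binary. The lower bound holds for weights in $\{-1,0,1\}$ and the tail requirement alone. For games whose optimal values do not depend on the initial state, under a memoryless model of full support, we give an exact formula for the best exponent compatible with a guarantee, and we show that infinite memory does not improve it. In these games a guarantee costs arbitrarily little expectation, but it can force the exponent arbitrarily close to zero.

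## 1 Introduction

**Guarantees and expectations.** A controller can be evaluated against an antagonistic environment or against a stochastic one. The beyond worst-case (BWC) problem of Bruyère, Filiot, Randour and Raskin [1] imposes one threshold of each kind. Their central result for the mean-payoff is that the two do not conflict inside a winning end-component. A finite-memory strategy can keep the guarantee there and come arbitrarily close to the optimal expectation.

**What happens in between?** Suppose that a controller guarantees $0$ and expects about $4$. Its user will also want to know how likely it is to average only $2$ over $n$ steps. This probability typically behaves like $2^{-In}$, and the exponent $I$ determines how long one must wait before the average can be trusted. We ask which exponents a BWC strategy can achieve, and whether the guarantee is still free when performance is measured this way.

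**Example.** Player 1 repeatedly chooses between two cycles of length two. The safe cycle has weights $1,1$. The risky cycle has weight $0$, followed by a weight $+8$ or $-8$ chosen by the environment. The stochastic model gives $-8$ probability $1/257$. The best guarantee is $1$ and the best expectation is about $3.97$. By [1], every guarantee $\mu<1$ is compatible with an expectation arbitrarily close to the best one.

Now consider the probability of averaging at most $2$. Without a guarantee, its best exponent is about $0.60$. Our results show that under the weak guarantee $\mu=0$ the best exponent is about $0.39$, whatever memory is used. It tends to $0$ as $\mu$ approaches $1$.

**Contributions.** First, we solve the BWC problem with a tail requirement in the setting of [1], that is, for finite-memory strategies in arbitrary games. The problem is PSPACE-complete (Thm. 1). The algorithm searches for a tree of subgames labeled by nested intervals of risk-aversion parameters.

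Second, we study *homogeneous* games, where the model is memoryless with full support and optimal values do not depend on the initial state. We determine the best exponent under a guarantee, over all strategies (Thm. 2). Pure finite-memory strategies approach this exponent and the optimal expectation simultaneously. In non-homogeneous games, infinite memory can improve the exponent (Rem. 1).

| finite-memory synthesis | BWC [1] | **BWC with a tail requirement** |
|---|---|---|
| binary weights | NP ∩ coNP | **PSPACE-complete** |
| weights in $\{-1,0,1\}$ | P | **PSPACE-complete** |

**Related work.** The BWC mean-payoff problem has been extended to several dimensions and infinite memory [10], and to window objectives [13]. Percentile queries [20] constrain the distribution of the limit payoff, which does not determine the speed of convergence. Haase and Kiefer [14] prove PSPACE-hardness for the probability of meeting one finite budget. Their problem has a pseudo-polynomial algorithm, whereas ours remains hard with unit weights.

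Exponential moments of the payoff are the subject of risk-sensitive control [16, 4] and entropy games [3]; see [5] for total rewards. Their link with tail probabilities is well known when no guarantee is imposed. It appears as a duality in portfolio models [15] and as a planning method for finite horizons [17]. We know of no earlier treatment of tail exponents under a sure mean-payoff guarantee, or of their complexity for finite-memory strategies.

Several of our tools are borrowed. Lemma 1 uses exponential tilting [11], and Lemma 2 is a standard Collatz–Wielandt property (cf. [3]). Lemma 3 is an approachability argument [7], in the spirit of [9], implemented by online gradient ascent [23, 2]. The lower bound adapts the folding constructions used to approximate parabolas and cones [6, 22].

**Structure of the paper.** Sect. 2 fixes notation and Sect. 3 defines the problem. Sect. 4 solves it in arbitrary games. Sect. 5 computes the price of a guarantee in homogeneous games.

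## 2 Preliminaries

**Games and strategies.** A game has a finite set of states $S=S_1\uplus S_2$, owned by players $\mathcal P_1$ and $\mathcal P_2$, and edges $e\colon s\to s'$ with integer weights $w(e)\in[-W,W]$. Every state has an outgoing edge, and parallel edges are allowed. For a play, $X_n$ is the sum of its first $n$ weights and $\mathsf{MP}=\liminf_n X_n/n$.

Strategies may be randomized. As in [1], a finite-memory strategy is a Moore machine with deterministic updates. An *outcome* of a strategy is a play in which its owner only uses edges to which the strategy gives positive probability. A *stochastic model* $\Delta$ is a finite-memory strategy of $\mathcal P_2$ with rational probabilities. We write $\mathbb P$ and $\mathbb E$ for probability and expectation against $\Delta$. Logarithms are in base $2$.

**Classical results.** In mean-payoff games, both players have pure memoryless strategies that are optimal from all states [12]. Against a memoryless model, the game is a Markov decision process (MDP). Its optimal expected mean-payoff is attained by a pure memoryless strategy and is computable by linear programming [19].

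An *end-component* (EC) is a strongly connected set of states in which $\mathcal P_1$ can keep the play against $\Delta$. The optimal expectation $\nu^*(U)$ inside an EC $U$ is the same from all its states.

**Change of measure.** Let $\mathbb Q$ be another law on plays, which only generates prefixes of positive $\mathbb P$-probability. Let $L_n$ be the logarithm of the ratio between the $\mathbb Q$-probability and the $\mathbb P$-probability of the first $n$ steps. For every event $A$ determined by these steps and every real $c$, summing over prefixes gives
$$\mathbb P(A)\ \ge\ 2^{-c}\,\mathbb Q(A\cap\{L_n\le c\}).\tag{1}$$

## 3 Beyond Worst-Case Synthesis with Tail Bounds

The *tail exponent* of a strategy $\sigma$ of $\mathcal P_1$ at level $x$ is
$$I(\sigma,x)=\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\ -\tfrac1n\log\mathbb P\big(X_n\le n(x+\delta)\big)\ \in[0,\infty].$$
Thus $I(\sigma,x)>\rho$ means that, for some $\delta>0$ and all large $n$, the average is at most $x+\delta$ with probability at most $2^{-n(\rho+\delta)}$. The slack $\delta$ plays the role of the strict inequalities in [1]. It makes the exponent insensitive to bounded prefixes.

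**Definition 1.** *An instance of the* BWC tail problem *consists of a game, an initial state $s_{\sf init}$, a stochastic model, and rationals $\mu<x$, $\nu$ and $\rho\ge0$. The question is whether some finite-memory strategy $\sigma$ of $\mathcal P_1$ satisfies:*

- **(WC)** *every outcome of $\sigma$ has $\mathsf{MP}>\mu$;*
- **(EX)** $\mathbb E(\mathsf{MP})>\nu$;
- **(TL)** $I(\sigma,x)>\rho$.

The first two requirements form the BWC problem. The assumption $\mu<x$ loses nothing, since otherwise (WC) implies (TL) for finite-memory strategies.

## 4 Finite-Memory Synthesis in Arbitrary Games

### 4.1 The approach in a nutshell

Tail bounds come from bounds on $\mathbb E(2^{-\theta X_n})$, where $\theta>0$ measures risk aversion. One cannot simply guess $\theta$. Different branches of a strategy may need different parameters, and the part played before they separate must serve all of them. So each part of a strategy has to serve an *interval* of parameters.

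We first characterize the intervals that a subgame can serve while keeping the guarantee. We then show that it suffices to chain at most $|S|$ subgames along each branch. The expectation is handled last, through end-components, as in [1].

**Theorem 1.** *The BWC tail problem is PSPACE-complete. It is PSPACE-hard even when weights are in $\{-1,0,1\}$, the model is memoryless with probabilities that are multiples of $1/4$, and (WC) and (EX) hold for every strategy.*

### 4.2 Preprocessing

We start with the reductions of [1]. We take the product with the Moore machine of $\Delta$, so that $\Delta$ is memoryless. We delete the states from which (WC) cannot be ensured, and answer No if $s_{\sf init}$ is among them. We change weights and thresholds affinely so that $\mu=0$, and hence $x>0$. This does not change tail exponents.

We also delete the edges of $\mathcal P_2$ that have probability zero. If such an edge is ever taken, $\mathcal P_1$ can switch to a memoryless strategy ensuring (WC), which affects neither (EX) nor (TL). This is the witness-and-secure strategy of [1]. Let $p\in(0,1]$ be a lower bound on the remaining probabilities.

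Every prefix of an outcome now has positive probability. The definitions give two facts.

- If $\sigma$ satisfies (WC) and (TL), so does its continuation after any prefix of an outcome.
- Suppose that a strategy switches, within a bounded number of steps, to one of finitely many strategies satisfying (WC) and (TL). Then it satisfies them too.

### 4.3 The tail exponent of a fixed strategy

A finite-memory strategy induces a finite Markov chain $M$, of which we keep the reachable part. We call its states *vertices*. Requirement (WC) holds exactly when all cycles of $M$ have positive weight.

A *component* is a strongly connected component of $M$ that contains a cycle. For a component $C$ and $\theta>0$, multiply the probability of each edge $e$ inside $C$ by $2^{-\theta w(e)}$. Write the spectral radius of the resulting matrix as $2^{-h_C(\theta)}$. By the Perron–Frobenius theorem, from every vertex of $C$,
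$$\mathbb E\big(2^{-\theta X_n};\ \text{the first $n$ steps stay in }C\big)=\Theta\big(2^{-nh_C(\theta)}\big).$$
Hence $h_C$ is concave, by Hölder's inequality. If all cycles of $C$ are positive, then $X_n$ is bounded below on paths of $C$, so $h_C$ is also nondecreasing. We define the open interval
$$J_C=\{\theta>0: h_C(\theta)>\rho+x\theta\}.$$

**Lemma 1.** *For any reals $x$ and $\rho$, we have $I(\sigma,x)>\rho$ if and only if, for every finite path from the initial vertex of $M$, some $\theta>0$ lies in $J_C$ for all components $C$ met by the path.*

*Proof.* Assume the condition on paths. Group paths according to the set of components they meet, and choose a common $\theta$ for each of these finitely many groups. Restrict the reweighted matrix of $M$ to the components of one group and the vertices lying on no cycle. Its spectral radius is below $2^{-(\rho+x\theta+\eta)}$ for some $\eta>0$. By Markov's inequality, this group contributes $O(2^{-n(\rho+\eta-\theta\delta)})$ to $\mathbb P(X_n\le n(x+\delta))$. Taking $\delta$ small gives $I(\sigma,x)>\rho$.

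Conversely, assume $I(\sigma,x)>\rho$ and fix a path that meets at least one component. For each such component $C$ and each $\theta>0$, let $v$ be a positive right eigenvector of the reweighted matrix. With $P$ denoting the probabilities of $M$, set
$$Q(e)=P(e)\,2^{h_C(\theta)-\theta w(e)}\,v(c')/v(c)\qquad(e\colon c\to c'\text{ in }C).$$
This defines an irreducible Markov chain on $C$. Let $u$ and $y$ be its stationary means of $w$ and of $\log(Q/P)$. Then
$$y+\theta u=h_C(\theta).\tag{2}$$
The points $(u,y)$ form a bounded set, because $|u|\le W$ and $y$ is an average of relative entropies with respect to $P$. Let $K$ be their closed convex hull.

Suppose that $K$ meets the quadrant $\{u\le x,\ y\le\rho\}$, and let $\delta>0$. Some finite convex combination of our points, with coefficients $\lambda_j$, has $u<x+\delta$ and $y<\rho+\delta$. Generate $n$ steps by running the corresponding chains for $\lambda_jn+O(1)$ steps each. Run them in the order of their components, and join them by paths of bounded length.

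By the ergodic theorem, $X_n\le n(x+\delta)$ and $L_n\le n(\rho+\delta)$ hold with probability tending to one. By (1), $\mathbb P(X_n\le n(x+\delta))\ge 2^{-n(\rho+\delta)-1}$ for large $n$. Since $\delta$ is arbitrary, $I(\sigma,x)\le\rho$, a contradiction.

So the compact set $K$ is strictly separated from the quadrant: there are $\alpha,\beta\ge0$ with $\alpha(u-x)+\beta(y-\rho)>0$ on $K$. By compactness, we may make both coefficients positive. Applying (2) with $\theta=\alpha/\beta$ shows that $\theta\in J_C$ for every component of the path. ∎

### 4.4 Inside a block: the adaptive strategy

A *block* is a pair $B=(Y,Z)$ of disjoint sets of states, with $Y\neq\emptyset$, such that:

- each state of $Y\cap S_2$ has all its successors in $Y\cup Z$;
- each state of $Y\cap S_1$ has some successor in $Y\cup Z$.

In a block, $\mathcal P_1$ only uses edges into $Y\cup Z$, and the play stops on reaching $Z$. For a strategy in $B$ and a starting state $s\in Y$, let
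$$\varphi_n(s,\theta)=\mathbb E\big(2^{-\theta X_n};\ \text{the first $n$ steps stay in }Y\big).$$
For a vector $v\ge0$ on $Y$, extended by $0$ on $Z$, define
$$(T_\theta v)(s)=\begin{cases}\min_{e\colon s\to s'}2^{-\theta w(e)}v(s')&\text{if }s\in S_1,\\[2pt] \sum_{e\colon s\to s'}\Delta(e)\,2^{-\theta w(e)}v(s')&\text{if }s\in S_2,\end{cases}$$
where $s'$ ranges over $Y\cup Z$. Let $h_B(\theta)\in\mathbb R\cup\{\infty\}$ be the supremum of the $c$ for which some positive vector $v$ satisfies $T_\theta v<2^{-c}v$ in every coordinate. This condition is open, so $h_B$ is lower semicontinuous.

**Lemma 2.** *Let $\theta>0$ and $c\in\mathbb R$.*

*(a) If $h_B(\theta)>c$, some pure memoryless strategy has $\varphi_n(s,\theta')=O(2^{-nc})$, uniformly for $s\in Y$ and $\theta'$ near $\theta$.*

*(b) If $h_B(\theta)\le c$, some nonzero $v\ge0$ satisfies $T_\theta v\ge2^{-c}v$.*

*(c) If from each $s\in Y$ some strategy has $\varphi_n(s,\theta)=O(2^{-nc})$, then $h_B(\theta)\ge c$.*

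*Proof.* (a) Take $v>0$ with $T_\theta v<2^{-c}v$ and play minimizing edges. For these edges the inequality persists near $\theta$. Iterating it gives $\varphi_n\le2^{-nc}\max v/\min v$.

(b) The sequence $v_0=0$, $v_{n+1}=\mathbf 1+2^cT_\theta v_n$ is nondecreasing. A finite limit would witness $h_B(\theta)>c$, so the sequence is unbounded. Divide $v_n\le\mathbf 1+2^cT_\theta v_n$ by $\max v_n$ and take a limit point.

(c) Otherwise, apply (b) with some $c'<c$. If $v(s)>0$, every strategy has $\varphi_n(s,\theta)\ge2^{-nc'}v(s)/\max v$, a contradiction. ∎

A block is *safe* if some pure memoryless strategy in it allows only positive cycles in $Y$. This strategy ensures $X_n\ge n/|Y|-O(1)$ while the play stays in $Y$. By Lemma 2(c), safe blocks satisfy
$$h_B(\theta)\ge\theta/|Y|.\tag{3}$$

The function $h_B$ need be neither concave nor monotone, because the best strategy depends on $\theta$. The next lemma realizes concave nondecreasing functions below it with a single strategy. This strategy raises its risk aversion after poor rounds and lowers it after good ones.

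**Lemma 3.** *Let $B$ be safe and $0<a\le b$. Let $f<h_B$ on $[a,\infty)$, where $f$ is continuous, concave, eventually constant, and piecewise linear with finitely many slopes, all rational. Then some pure finite-memory strategy in $B$ induces, from every state of $Y$, a chain whose cycles are positive and whose components satisfy $h_C>f$ on $[a,b]$.*

*Proof.* By (3) and lower semicontinuity, $(h_B(\theta)-f(\theta))/\theta$ is bounded away from zero on $[a,\infty)$. So for some rational $\kappa>0$, the function $g(\theta)=f(\theta)+\kappa\theta$ is still strictly below $h_B$. Choose $b'\ge b$ with $g(b')>\log(1/p)$.

By Lemma 2(a) and compactness, there are an integer $m$ and $\eta>0$ with the following property. For each $\theta\in[a,b']$, some pure memoryless strategy $\sigma_\theta$ satisfies
$$\varphi_m(s,\theta)\le2^{-m(g(\theta)+\eta)}\quad\text{for all }s\in Y.\tag{4}$$

Our strategy plays rounds of $m$ steps, starting with $\theta_1=a$. In round $j$ it follows $\sigma_{\theta_j}$ and records the sum $D_j$ of the weights. It then computes $d_j=m\,g'(\theta_j)-D_j$, where $g'$ is the right derivative. The next parameter $\theta_{j+1}$ is the point of $[a,b']$ nearest to $\theta_j+\alpha d_j$.

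The numbers $|d_j|$ have a common bound $D$, and we choose a rational $\alpha>0$ with $\alpha D^2\le m\eta$. All increments $\alpha d_j$ have a common denominator. Hence $\theta_j$ takes finitely many values and the memory is finite.

Fix $\theta\in[a,b']$ and let $G_j(t)=m\,g(t)-tD_j$. Concavity and the update rule give
$$G_j(\theta)-G_j(\theta_j)\le d_j(\theta-\theta_j)\le\frac{(\theta_j-\theta)^2-(\theta_{j+1}-\theta)^2}{2\alpha}+\frac{m\eta}2 .$$
By (4), the expectation of $2^{\sum_{j\le N}G_j(\theta_j)}$, over plays that stay in $Y$ for $N$ rounds, is at most $2^{-Nm\eta}$. Summing the last display over $j$ therefore gives
$$\varphi_{Nm}(s,\theta)\le2^{b'^2/(2\alpha)}\;2^{-Nm(g(\theta)+\eta/2)} .$$
So every reachable component has $h_C>g>f$ on $[a,b']$.

Finally, the strategy is pure, so all transition probabilities of its chain are at least $p$. A cycle of nonpositive weight in a component $C$ would give $h_C(b')\le\log(1/p)<g(b')$, which is impossible. ∎

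### 4.5 Global strategy: trees of nested intervals

**Definition 2.** *An interval $[a,b]\subset(0,\infty)$ is* admissible *for a block $B$ if $B$ is safe and*
$$h_B(\theta)>\rho+x\min(\theta,b)\quad\text{for all }\theta\ge a.$$
*A* certificate *is a finite tree. Each node carries a state $s$, a block $(Y,Z)$ with $s\in Y$, and an interval admissible for that block. The node has one child for each $z\in Z$. This child carries the state $z$ and a subinterval of its parent's interval. A certificate* for $s$ *is one whose root carries $s$.*

The constraint on $\theta>b$ is the effect of the guarantee. It involves parameters that the tail bound itself never uses.

**Lemma 4.** *Some finite-memory strategy satisfies (WC) and (TL) from $s$ if and only if $s$ has a certificate. In that case, $s$ has a certificate whose branches have at most $|S|$ nodes.*

*Proof.* Given a certificate, play at each node the strategy of Lemma 3 for $f(\theta)=\rho+x\min(\theta,b)$. On reaching $Z$, move to the corresponding child. Each component $C$ of the resulting chain belongs to one node. Its cycles are positive, and $J_C$ contains the interval of that node. Intervals along a branch are nested, so Lemma 1 gives (TL).

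Conversely, let $M$ be the chain of a finite-memory strategy satisfying (WC) and (TL). We prove the following claim for every vertex $c$ and every open interval $J\subseteq(0,\infty)$.

> Suppose that for each finite path from $c$, some $\theta\in J$ lies in $J_C$ for all components $C$ met by the path. Then the state $s$ of $c$ has a certificate whose root interval is contained in $J$.

By Lemma 1, the claim applies to the initial vertex with $J=(0,\infty)$, which suffices.

We use bottom-up induction on the strongly connected components of $M$. Let $C$ be the one containing $c$. If it has no cycle, put $h_C=\infty$ and $J_C=(0,\infty)$. The interval $J'=J\cap J_C$ is nonempty.

An *exit* is a vertex outside $C$ with a predecessor in $C$. Let $Z$ be the set of states of exits. Every path from an exit extends a path from $c$. By induction, each state of $Z$ therefore has a certificate with root interval in $J'$. If $s\in Z$, we are done.

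Otherwise, let $Y$ consist of the states that occur in $C$ and are not in $Z$. Then $B=(Y,Z)$ is a block. Choose $[a,b]\subset J'$ containing the root intervals just obtained. It remains to show that $[a,b]$ is admissible.

From a state of $Y$, play as the given strategy does from a vertex of $C$ with that state. As long as the play stays in $Y$, the chain stays in $C$. So every outcome reaches $Z$ or has positive mean-payoff. Make $Z$ absorbing, with loops of weight $1$. Memoryless determinacy then shows that $B$ is safe.

The same strategies give $h_B\ge h_C$, by Lemma 2(c). As $h_C$ is nondecreasing and $[a,b]\subset J_C$, every $\theta\ge a$ satisfies
$$h_B(\theta)\ge h_C(\min(\theta,b))>\rho+x\min(\theta,b).$$
This proves the claim.

Finally, suppose that a state labels two nodes of a branch. Replacing the upper subtree by the lower one gives a smaller certificate. So a smallest certificate has no such repetition. ∎

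### 4.6 Adding the expectation

We first show that a block without exits can approach its optimal expectation at no further cost.

**Lemma 5.** *Let $B=(U,\emptyset)$ be a safe block whose optimal expectation has the same value $\nu^*$ from all states. Let $\nu<\nu^*$, $b>0$ and $0<c<H:=\inf_{\theta\ge b}h_B(\theta)$. Then some pure finite-memory strategy in $B$ has, from every state, only positive cycles, expectation greater than $\nu$, and $h_C(b)>c$ for all components $C$.*

*Proof.* Lemma 2 and Jensen's inequality give $h_B(b)\le b\nu^*$, and $h_B(\theta)\ge(\theta/b)\,h_B(b)$ for $\theta\le b$. Thus $H/b\le\nu^*$, and $h_B(\theta)\ge(H/b)\min(\theta,b)$ for all $\theta>0$. Choose rationals $q,r,r'$ with
$$c/b<q<H/b,\qquad\max(q,\nu)<r<r'<\nu^*.$$

For some $m$, a memoryless strategy with optimal expectation has $\mathbb E(X_m)>mr'$ from every state. Differentiating at $\theta=0$ shows that it has $\varphi_m(s,\theta)\le2^{-\theta mr'}$ for all $s$ and all small $\theta$. By Lemma 2(c), there is $\theta_0\in(0,b]$ such that $h_B(\theta)>r\theta$ on $(0,\theta_0]$.

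Take $0<\delta<(H/b-q)\theta_0$ and define
$$f(\theta)=\min\big(r\theta,\ \delta+q\min(\theta,b)\big).$$
The first term is below $h_B$ for $\theta\le\theta_0$, and the second is below $h_B$ for $\theta\ge\theta_0$. Moreover, $f(b)>c$, and $f(a)=ra$ for small $a>0$. Apply Lemma 3 on $[a,b]$. By Jensen's inequality, each bottom component has expected mean-payoff at least $h_C(a)/a>r>\nu$. ∎

Let $\mathsf{Win}$ be the set of states that have a certificate. Call an EC $U$ *winning* if $(U,\emptyset)$ has an admissible interval, so that $U\subseteq\mathsf{Win}$. Let $R(s)$ be the largest $\nu^*(U)$ over winning ECs containing $s$, or $-W$ if there is none.

By Sect. 4.2, the MDP can be restricted to $\mathsf{Win}$. In this restriction, let $\mathcal P_1$ stop at any time and collect $R$ of the current state. Never stopping pays $-W$. Let $V$ be the value of this optimal stopping problem, which is given by a linear program.

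**Lemma 6.** *An instance is positive if and only if $s_{\sf init}\in\mathsf{Win}$ and $V(s_{\sf init})>\nu$.*

*Proof.* A finite-memory strategy satisfying (WC) and (TL) stays in $\mathsf{Win}$ and almost surely enters a bottom component of its chain. The states of this component form an EC $U$. This EC is winning, by the case $Z=\emptyset$ in the proof of Lemma 4. The expected mean-payoff in the component is at most $\nu^*(U)$. Stopping on entry thus shows that $\mathbb E(\mathsf{MP})\le V(s_{\sf init})$.

Conversely, follow an optimal memoryless stopping strategy for at most $N$ steps. If it stops in a state $s$ of a winning EC, choose such an EC with $\nu^*(U)=R(s)$, and an admissible interval $[a,b]$. Then play the strategy of Lemma 5, with $c=\rho+xb$ and expectation greater than $R(s)-\varepsilon$. The hypothesis $c<H$ holds because the infimum $H$ is attained, by (3) and lower semicontinuity. In all other cases, switch to a strategy from Lemma 4.

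The resulting strategy satisfies (WC) and (TL), by Lemma 1 and Sect. 4.2. Its expectation exceeds $\nu$ for large $N$ and small $\varepsilon$. ∎

### 4.7 Complexity: the algorithm

We use two results of real algebra.

- For formulas over the reals with integer coefficients and a fixed number of quantifier blocks, quantifiers can be eliminated in polynomial parallel time with exponentially many processors [21].
- The roots of an integer polynomial can be approximated to a specified number of bits in NC [18].

When NC algorithms are applied to exponentially long inputs, they too take polynomial parallel time. Each output bit of a fixed composition of such computations is computable in polynomial space [8].

**Lemma 7.** *The BWC tail problem is in PSPACE.*

*Proof.* For a safe block $B$, let
$$O_B=\{\theta>0: h_B(\theta)>\rho+x\theta\},\qquad O'_B=\{b>0: h_B(\theta)>\rho+xb\text{ for all }\theta\ge b\}.$$
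Both sets are open, by (3) and lower semicontinuity. An interval $[a,b]$ is admissible exactly when $[a,b]\subseteq O_B$ and $b\in O'_B$.

Let $d$ be a common denominator of $x$ and $\rho$, and represent $\theta$ by $z=2^{-\theta/d}\in(0,1)$. Then $2^{-\theta w(e)}$ and $2^{-x\theta}$ are integer powers of $z$, and $2^{-\rho}$ is the positive solution of $2^{\rho d}\gamma^d=1$. Repeated squaring defines all these numbers with polynomially many variables and quadratic equations.

By the definition of $h_B$, each of $O_B$, $O'_B$ and admissibility is now described by a polynomial-size formula with at most two quantifier blocks. We eliminate the quantifiers from these formulas, for all blocks.

The roots of the nonzero polynomials describing the sets $O_B$ and $O'_B$ cut $(0,1)$ into exponentially many open cells. Membership in each set is constant on each cell. We approximate the roots of the product of these polynomials well within the standard root separation bound, which takes exponentially many bits. This gives an exponential list of rational *sample points* that meets every cell. An index into the list has polynomial length. Given indices, we can compare sample points and test admissibility in polynomial space.

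Certificates only need sample points as endpoints. Indeed, by openness we can shift all endpoints of a certificate by the same small amount so that they avoid the roots. We then move each endpoint to one fixed sample point of its cell. This preserves admissibility. It also preserves nesting, because the map is monotone.

By Lemma 4, a depth-first search of depth $|S|$ now decides whether a state has a certificate. It stores a block, a state and two indices at each level. We enumerate ECs in the same space to obtain $R$, compute $V$, and apply Lemma 6. ∎

### 4.8 Complexity: the lower bound

We encode a truth assignment in the number $z=2^{-\theta}$. Let $t_0=z$ and $t_k=2\min(t_{k-1},1-t_{k-1})$. For $\beta\in\{0,1\}$, say that *bit $i$ of $z$ is $\beta$* if
$$\beta/2<t_i<(\beta+1)/2 .$$
Every sequence of bits $\beta_0,\dots,\beta_m$ occurs for some $z\in(0,1)$: choose $t_m$ and take successive preimages.

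**The bit gadget.** For $1\le i\le m$, the gadget $\Gamma(i,\beta)$ has the following states, for $0\le k\le i$. Unspecified weights are zero, and edges of probability zero are omitted.

- The state $\langle k,a,b\rangle$, with $a,b\in\{0,\frac12,1\}$, belongs to $\mathcal P_2$. Each of $a,b$ that equals $\frac12$ is replaced by an independent fair bit. The play moves to $[k,a',b']$, where $a',b'$ are the results.
- The state $[k,a,b]$, with $k\ge1$ and $a,b\in\{0,1\}$, belongs to $\mathcal P_1$. He moves *left* to $\langle k-1,\frac a2,\frac b2\rangle$ or *right* to $\langle k-1,1-\frac a2,1-\frac b2\rangle$.
- The state $[0,a,b]$, with $a,b\in\{0,1\}$, belongs to $\mathcal P_2$. It restarts the gadget with weight $1$, $0$ or $-1$, with respective probabilities $\frac14$, $\frac{2-a-b}4$ and $\frac{ab}4$. With the remaining probability, which is at least $\frac14$, it leaves the gadget.

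A round starts with a padding path leading to $\langle i,\frac\beta2,\frac{\beta+1}2\rangle$, so that all rounds have length $\ell=2m+2$. Let $F(z)$ be the minimum, over the strategies of $\mathcal P_1$, of $\mathbb E(z^{X_\ell};\ \text{the round ends in a restart})$.

**Lemma 8.** *For $z\in(0,1)$, we have $F(z)<\frac12$ if and only if bit $i$ of $z$ is $\beta$. The minimum is attained by moving left at level $k$ exactly when $t_{k-1}\le\frac12$.*

*Proof.* We show by induction that the corresponding minimum from $\langle k,a,b\rangle$ or $[k,a,b]$ is
$$\frac12+\frac{(t_k-a)(t_k-b)}{4^{k+1}z}.$$
At $[0,a,b]$ the value is $\frac z4+\frac{2-a-b}4+\frac{ab}{4z}$, as required. Independent unbiased rounding preserves the expression, since it is affine in each of $a$ and $b$.

At $[k,a,b]$ with $k\ge1$, let $\psi(t)=(t-\frac a2)(t-\frac b2)$. The two moves give the numerators $\psi(t_{k-1})$ and $\psi(1-t_{k-1})$. We have
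$$\psi(1-t)-\psi(t)=(1-2t)\big(1-\tfrac{a+b}2\big),$$
so the stated move is optimal. It gives $\psi(t_k/2)=(t_k-a)(t_k-b)/4$, which completes the induction. The lemma follows by taking $k=i$, $a=\frac\beta2$ and $b=\frac{\beta+1}2$. ∎

**Lemma 9.** *The BWC tail problem is PSPACE-hard under the restrictions of Theorem 1.*

*Proof.* Take a quantified Boolean formula with variables $y_1,\dots,y_m$ and a matrix in conjunctive normal form. The game proceeds as follows.

1. For $i=1,\dots,m$, a value $\beta_i$ is chosen: by $\mathcal P_1$ if $y_i$ is existential, and by a fair coin of $\mathcal P_2$ otherwise. The play then goes through $\Gamma(i,\beta_i)$.
2. $\mathcal P_2$ selects a clause by fair coins, and $\mathcal P_1$ selects one of its literals, say "$y_i=\beta$".
3. The play goes through a fresh copy of $\Gamma(i,\beta)$, whose exit leads to a sink with a loop of weight $1$.

We set $\mu=\nu=-2$, $x=0$ and $\rho=1/\ell$. Only (TL) matters.

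Suppose that the formula is true. $\mathcal P_1$ remembers the assignment, chooses values by a winning strategy for the formula, and selects a true literal. In the gadgets he moves left at level $k$ exactly when $\beta_{k-1}=0$, where $\beta_0=0$.

Given a path, choose $z=2^{-\theta}$ whose bits agree with $\beta_0$ and with the assignment on that path. By Lemma 8, each gadget component on the path has $h_C(\theta)=-\frac1\ell\log F(z)>\rho$. Since $z<\frac12$, the sink has $h_C(\theta)=\theta>1>\rho$. Lemma 1 gives (TL).

Suppose now that the formula is false, and fix any finite-memory strategy. We build a path in its chain along which $\mathcal P_2$ falsifies the formula and selects a false clause. In each gadget, the path first goes to a bottom component $C$ of the chain restricted to that gadget, and then leaves the gadget. This is possible because every round can end in a restart and can end in an exit.

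The set $C$ is a component of the whole chain, and it can only be left by leaving the gadget. From the start of a round in $C$, we therefore have $\mathbb E(z^{X_{N\ell}};\ \text{stay in }C)\ge F(z)^N$. So $\theta\in J_C$ implies $F(2^{-\theta})<\frac12$.

The selected literal is false, so the path goes through both $\Gamma(i,0)$ and $\Gamma(i,1)$ for some $i$. By Lemma 8, the two corresponding intervals $J_C$ are disjoint. By Lemma 1, (TL) fails. ∎

Lemmas 7 and 9 prove Theorem 1.

**Remark 1 (infinite memory is stronger).** Consider the game for the false formula $\forall y_1\,\neg y_1$, where $\rho=\frac14$. No finite-memory strategy satisfies (TL), but the following strategy does.

If $\beta_1=0$, always move left; this branch is served by $z=\frac18$. If $\beta_1=1$, move left in the first gadget, which serves $z=\frac13$. On entering the last gadget at time $k$, compute $D=X_k-\delta k$, for a small fixed $\delta>0$. If $D\ge0$, always move left, which serves $z=\frac18$. Otherwise always move right, which serves $z=\frac45$. The sink serves both values.

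In both cases $z^D\le(\frac13)^D$. By Markov's inequality, each value of $k\le n$ contributes $O(2^{-n(\rho+\eta)})$ to $\mathbb P(X_n\le\delta n)$, for a fixed $\eta>0$. So does the event $k>n$. Summing these contributions gives (TL).

## 5 The Price of a Guarantee in Homogeneous Games

We return to an arbitrary threshold $\mu$, and assume that $\Delta$ is memoryless and gives every edge of $\mathcal P_2$ positive probability. Let $\mu^*$ and $\nu^*$ be the optimal worst-case and expected mean-payoffs. For $\theta>0$, let
$$h(\theta)=\sup_\sigma\ \liminf_n\ -\tfrac1n\log\mathbb E(2^{-\theta X_n})$$
be the classical risk-sensitive value. The game is *homogeneous* if $\mu^*$, $\nu^*$ and all values $h(\theta)$ are independent of the initial state.

For example, a game is homogeneous if some state lies on every cycle, since every play reaches that state within $|S|$ steps. In a homogeneous game, Lemma 2 gives $h=h_{(S,\emptyset)}$.

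**Theorem 2.** *Consider a homogeneous game and rationals $\mu,x,\nu$ with $\mu<\mu^*<x$ and $\nu<\nu^*$. The supremum of $I(\sigma,x)$ over all strategies satisfying (WC) is*
$$I_\mu(x)=\sup_{\theta>0}\ \inf_{\theta'\ge\theta}\ \big(h(\theta')-\theta'\mu-\theta(x-\mu)\big).$$
*The supremum is the same over pure finite-memory strategies satisfying both (WC) and (EX).*

If $\mu<-W$, the guarantee is vacuous and $h(\theta')-\theta'\mu$ is nondecreasing. The formula then reduces to the familiar $\sup_\theta(h(\theta)-\theta x)$. The inner infimum is the price of the guarantee.

The upper bound needs a strictly positive version of Lemma 2(b).

**Lemma 10.** *In a homogeneous game, if $h(\theta)\le c$, then $T_\theta v\ge2^{-c}v$ for some strictly positive vector $v$ on $S$.*

*Proof.* Take a nonnegative solution $v$ with maximal support, and suppose that $Y=\{s:v(s)=0\}$ is nonempty. If $(T_\theta v)(s)>0$ for some $s\in Y$, we could increase $v(s)$ slightly. So $T_\theta v$ vanishes on $Y$, which means that $(Y,\emptyset)$ is a block.

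By homogeneity and Lemma 2(a), $h_{(Y,\emptyset)}(\theta)\le h(\theta)\le c$. Lemma 2(b) gives a nonzero solution $v'$ for this block, which we extend by zero. For large $K$, the vector $Kv+v'$ is a solution on $S$: the edges of $\mathcal P_1$ that leave $Y$ then contribute large terms to the minimum. Its support is larger than that of $v$, a contradiction. ∎

*Proof of Theorem 2.* The formula is invariant under the affine change of Sect. 4.2, so we take $\mu=0$. Write $H(\theta)=\inf_{\theta'\ge\theta}h(\theta')$ and $I=\sup_\theta(H(\theta)-\theta x)$. The block $(S,\emptyset)$ is safe, so $H>0$ and $I\ge0$.

*Lower bound.* Let $b>0$ and $0<c<H(b)$. Lemmas 5 and 1 give a pure finite-memory strategy satisfying (WC), (EX) and $I(\sigma,x)>c-bx$. The supremum of these bounds is $I$.

*Upper bound.* We may assume that $I$ is finite. Let $\sigma$ be any strategy satisfying (WC), and fix $\eta>0$. We construct an adversary that produces a low average while remaining plausible under $\Delta$. It sweeps through decreasing parameters, and uses the guarantee to complete each step.

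Choose $\theta_0>\theta_1>\dots>\theta_k>0$ such that $\theta_0(x-\mu^*)/2\ge\log(1/p)$, and such that $\theta_k$ and all gaps $\theta_{j-1}-\theta_j$ are at most $\eta/(W+x)$. For each $j\ge1$, choose $\theta'_j\ge\theta_j$ with
$$h(\theta'_j)\le c_j:=I+\theta_jx+\eta .$$
Let $v_j$ be given by Lemma 10 for $\theta'_j$ and $c_j$. Define a memoryless strategy of $\mathcal P_2$ by
$$\Delta_j(e)=\Delta(e)\,2^{-\theta'_jw(e)}\,v_j(s')\big/(T_{\theta'_j}v_j)(s)\qquad(e\colon s\to s').$$

Let $L_n$ be the log-likelihood ratio of our adversary with respect to $\Delta$. While $\Delta_j$ is played, an edge $s\to s'$ of either player increases $L_n+\theta'_jX_n$ by at most $c_j+\log v_j(s')-\log v_j(s)$. Hence there is a constant $K$ such that
$$\text{any $r$ steps under $\Delta_j$ increase $L_n+\theta'_jX_n$ by at most }rc_j+K.\tag{5}$$

Put $u_n=X_n/n$ and $y_n=L_n/n$. Call a time $n$

- *$j$-low* if $u_n\le x$ and $y_n+\theta_j(u_n-x)\le I+2\eta$;
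- *bad* if $u_n\le x$ and $y_n\le I+4\eta$.

The adversary first plays an optimal pure memoryless strategy of the mean-payoff game for $N$ steps. For large $N$, this gives $u_N\le(\mu^*+x)/2$ and $y_N\le\log(1/p)$, so time $N$ is $0$-low. Then, in phase $j=1,\dots,k$, it plays $\Delta_j$ until the current time is $j$-low. Afterwards it plays $\Delta$.

We claim that, for large $N$, every play consistent with $\sigma$ and this adversary has a bad time $n\ge N$. Suppose that some play has none. We show that each of its phases ends.

Phase $j$ starts at a $(j-1)$-low time. The bound on the gaps and $\theta'_j\ge\theta_j$ give $y_n+\theta'_j(u_n-x)\le I+3\eta$ at that time. Since $c_j-\theta'_jx\le I+\eta$, it follows from (5) that, throughout the phase,
$$L_n+\theta'_j(X_n-nx)\le n(I+3\eta)+K .$$

Suppose that $u_n\le x<u_{n+1}$ at some time of the phase. Then $X_n-nx>-W$, so $L_n\le n(I+3\eta)+K+\theta'_jW$. For large $N$, this makes $n$ bad. Hence $u_n\le x$ throughout the phase.

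If the phase lasted forever, (WC) would give $u_n>0$ for all large $n$. By (5), we would eventually have
$$y_n+\theta_ju_n\le y_n+\theta'_ju_n\le c_j+\eta .$$
Such a time is $j$-low, so the phase ends after all.

The last phase ends at a $k$-low time. There $y_n\le I+2\eta+\theta_k(W+x)\le I+3\eta$, so this time is bad. This contradiction proves the claim.

Let $\mathbb Q$ be the law of the play under $\sigma$ and this adversary. By the claim and (1),
$$1\le\sum_{n\ge N}\mathbb Q(n\text{ is bad})\le\sum_{n\ge N}2^{n(I+4\eta)}\,\mathbb P(X_n\le nx).$$
This holds for all large $N$, so the series on the right diverges. Therefore $I(\sigma,x)\le I+4\eta$, and $\eta$ is arbitrary. ∎

**Illustration.** The game of the introduction has
$$h(\theta)=\max\Big(\theta,\ -\tfrac12\log\frac{256\cdot2^{-8\theta}+2^{8\theta}}{257}\Big).$$
This function rises to about $1.50$, falls to a local minimum of about $0.795$, and then rises again. Without a guarantee, $h(\theta)-2\theta$ peaks at about $0.60$.

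With $\mu=0$, the local minimum caps $h$ at all smaller parameters. The best choice is then $\theta\approx0.205$, where $h$ first reaches this cap, and $I_0(2)\approx0.39$. Finally, $h(\theta)=\theta$ for $\theta\ge1$, so the formula gives $I_\mu(2)\le1-\mu$ for every $\mu<1$.

## 6 Conclusion

We added a bound on the probability of long mediocre runs to the BWC mean-payoff problem. Finite-memory synthesis remains decidable and becomes PSPACE-complete. In homogeneous games, an exact formula shows how much of the tail exponent a guarantee consumes, while the expectation can still be kept nearly optimal.

Infinite memory does not improve the exponent in homogeneous games, but it can in others. The complexity of infinite-memory synthesis in arbitrary games is left open, as is the case of several tail requirements at different levels.

## References

1. V. Bruyère, E. Filiot, M. Randour, J.-F. Raskin. Meet your expectations with guarantees: Beyond worst-case synthesis in quantitative games. *Inf. Comput.* 254, 2017. arXiv:1309.5439.
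2. J. Abernethy, P. Bartlett, E. Hazan. Blackwell approachability and no-regret learning are equivalent. *COLT*, 2011.
3. M. Akian, S. Gaubert, J. Grand-Clément, J. Guillaud. The operator approach to entropy games. *Theory Comput. Syst.* 63, 2019.
4. A. Arapostathis, V. S. Borkar. Linear and dynamic programs for risk-sensitive cost minimization. arXiv:2103.07993.
5. C. Baier, K. Chatterjee, T. Meggendorfer, J. Piribauer. Entropic risk for turn-based stochastic games. *MFCS*, 2023.
6. A. Ben-Tal, A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26, 2001.
7. D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6, 1956.
8. A. Borodin. On relating time and space to size and depth. *SIAM J. Comput.* 6, 1977.
9. K. Chatterjee, Y. Velner. Hyperplane separation technique for multidimensional mean-payoff games. *CONCUR*, 2013.
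10. L. Clemente, J.-F. Raskin. Multidimensional beyond worst-case and almost-sure problems for mean-payoff objectives. *LICS*, 2015.
11. A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 2nd ed., 1998.
12. A. Ehrenfeucht, J. Mycielski. Positional strategies for mean payoff games. *Int. J. Game Theory* 8, 1979.
13. P. Gaba, S. Guha. Beyond-worst-case synthesis for window mean payoff in Markov decision processes. arXiv:2605.12191.
14. C. Haase, S. Kiefer. The odds of staying on budget. *ICALP*, 2015.
15. H. Hata, H. Nagai, S.-J. Sheu. Asymptotics of the probability minimizing a "down-side" risk. *Ann. Appl. Probab.* 20, 2010.
16. R. A. Howard, J. E. Matheson. Risk-sensitive Markov decision processes. *Management Science* 18, 1972.
17. A. Marthe, S. Bounan, A. Garivier, C. Vernade. Efficient risk-sensitive planning via entropic risk measures. arXiv:2502.20423.
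18. C. A. Neff. Specified precision polynomial root isolation is in NC. *J. Comput. Syst. Sci.* 48, 1994.
19. M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.
20. M. Randour, J.-F. Raskin, O. Sankur. Percentile queries in multi-dimensional Markov decision processes. *CAV*, 2015.
21. J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, I–III. *J. Symbolic Comput.* 13, 1992.
22. D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.
23. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
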